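# The Price of Barriers and Data Shuffle in MapReduce Scheduling on Unrelated Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the barrier between the Map and Reduce phases and the data shuffle affect the approximability of total weighted completion time, in the non-preemptive model of Fotakis, Milis, Zampetakis and Zois for unrelated processors. We obtain exact answers for the *asymptotic* ratio, which allows an additive term proportional to the weighted sum of the jobs' largest task sizes. Unless P = NP, the threshold for this ratio is $2r$ for jobs with $r$ phases separated by barriers. It is thus $4$ for Map-Reduce jobs and $6$ for three phases. The shuffle does not count as a third phase: the threshold remains $4$, even when the shuffle runs on separate input processors. Without the additive term, we prove that Map-Reduce scheduling is NP-hard to approximate within $4.63$, improving on $2-\epsilon$, and we give a $12$-approximation for the problem with input processors, improving on $81$. For $r$ phases, the threshold without the additive term is $(2+o(1))r$ as $r$ grows.

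## 1 Introduction

A MapReduce job [5] is subject to two kinds of dependencies. The first is a *barrier*: none of its Reduce tasks can start until all its Map tasks have finished. The second is the *data shuffle*: a Reduce task must also wait until its own input has reached its processor. Fotakis, Milis, Zampetakis and Zois [7] modeled both on unrelated processors, with the objective of total weighted completion time. Their approximation ratio is $27/2$ for one phase in isolation. It becomes $54$ when two phases are joined by a barrier, and $81$ when the shuffle forms a third stage on separate input processors.

In this paper, we ask which of these two losses is inherent. Is the problem with a barrier harder to approximate than its phases, and does the shuffle make it harder still? For short tasks, we show that the barrier exactly doubles the best possible ratio, while the shuffle leaves it unchanged.

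**Motivation.** Algorithms for MapReduce scheduling typically reserve one time window for the Map phase of a job and another for its Reduce phase. A good schedule may instead overlap the Reduce phases of some jobs with the Map phases of others, so that the barrier costs almost nothing. It is natural to ask whether such overlaps can be found efficiently, and likewise for overlaps between data transfers and Reduce tasks. Short tasks are of particular interest, since MapReduce is designed to divide a job into many small pieces.

**Related Work.** With preassigned tasks and no dependencies, as in [2], the problem is the concurrent open shop. This has a $2$-approximation [14] and is hard to approximate within $2-\epsilon$, under the Unique Games Conjecture [1] and in fact unless P = NP [19]. We know of no stronger lower bound for MapReduce jobs. For one phase on unrelated processors, Correa et al. [4] gave a $27/2$-approximation, and Lindermayr et al. [13] achieved $2+\epsilon$ when preemption is allowed.

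Chen et al. [3] included dependencies in a model with preassigned tasks, obtaining ratio $8$, and $58$ with their version of the shuffle. Moseley et al. [16] considered identical processors, and unrelated processors with one task per phase. Multiple tasks on unrelated processors were treated in [7]. The ratio $54$ was later reduced to $37.87$ in [6], which also gives an $O(r)$-approximation for $r$ phases. Multi-stage jobs have been studied for coflows too [20]. For single-stage coflows, Rohwedder and Schnaars [18] proved an asymptotic ratio of $2+\epsilon$, which is the closest precedent for the form of our guarantees.

**Our Results.** The *threshold* of a problem is the infimum of the ratios achievable in polynomial time. Asymptotic ratios are defined below. Assuming P ≠ NP, we prove the following.

| Problem | Asymptotic threshold | Ordinary threshold |
|---|---|---|
| Map-Reduce | $4$ | between $4.63$ and $12$; exactly $4$ for preassigned tasks |
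| Map-Shuffle-Reduce, both variants of [7] | $4$ | between $4.63$ and $12$ |
| $r$ phases, no shuffle | $2r$ | at least $2r$; $(2+o(1))r$ as $r\to\infty$ |

In Section 2, we prove the lower bounds, starting from a theorem of Guruswami and Lee [8] on hypergraph coloring. Our first reduction repeats, in every phase, the construction with one processor per hyperedge that is used for concurrent open shop [1, 14, 19]. Colorings also underlie the hardness of job shops [15]; see [9] for recent hardness results under general precedence constraints. Our second reduction uses trees of unrelated processors to exceed $4$. It shows that the additive term in our $(4+\epsilon)$ guarantee cannot be removed.

In Section 3, we present the algorithms for the shuffle. We obtain job deadlines by stretching an LP solution, as in [10, 17], and we combine them with iterative rounding, as in [18]. The new ingredient is that the LP also selects, for every Reduce task, a time at which its input is handed over. We show that these times remain feasible when each is shifted by the deadline of its own job. In Section 4, we treat $r$ phases.

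**Problem statement and notation.** We are given a set $\mathcal J$ of jobs, available at time zero, and disjoint sets $\mathcal P_{\mathcal M}$ and $\mathcal P_{\mathcal R}$ of Map and Reduce processors. Job $j$ has weight $w_j>0$ and nonempty sets of Map and Reduce tasks. Task $u$ takes time $p_{i,u}$ on processor $i$. This is a positive integer, or $\infty$ if $u$ cannot run on $i$, as is the case on processors of the other type. A task is *preassigned* if it can run on only one processor. In the *Map-Reduce scheduling problem*, all Map tasks of a job precede all its Reduce tasks. We seek a non-preemptive schedule of minimum cost $\sum_j w_jC_j$, where $C_j$ is the completion time of job $j$.

The *Map-Shuffle-Reduce scheduling problem* has in addition a Shuffle task for each Map task $u$ and Reduce task $v$ of the same job. It has integer length $t_{u,v}\ge0$ and runs non-preemptively, after $u$ and before $v$. In the *shared variant*, it runs on the processor of $v$. In the *input variant*, each Reduce processor has its own input processor, which runs the Shuffle tasks of the Reduce tasks assigned to it. Both variants contain Map-Reduce scheduling as the case $t_{u,v}=0$.

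In the *$r$-phase problem*, each job is a sequence of at most $r$ sets of tasks, called phases, with a barrier between consecutive phases and no Shuffle tasks. Processors are unrelated and may serve several phases. A MapReduce round of [6] consists of two phases.

Put $a_v=\sum_u t_{u,v}$ for a Reduce task $v$, and $a_u=0$ for every task without Shuffle tasks preceding it. The *size* of $u$ on processor $i$ is $a_u+p_{i,u}$. For a schedule $\sigma$, let $\pi_j^\sigma$ be the largest size of a task of $j$ on its processor in $\sigma$. An algorithm has *asymptotic ratio* $\rho$ if there is a constant $K$ such that, on every instance, its cost is at most
$$\rho\sum_j w_jC_j^\sigma+K\sum_j w_j\pi_j^\sigma\qquad\text{for every feasible schedule }\sigma .$$
An ordinary $\rho$-approximation is the case $K=0$. Rounding all start times down preserves feasibility, so we may restrict $\sigma$ to integer start times.

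## 2 Map-Reduce scheduling problem

In this section, we prove our lower bounds. For a hypergraph $(V,E)$, let $\mu(S)$ be the measure (fraction) of the vertices in $S\subseteq V$.

**Theorem 1** ([8]). *Fix integers $Q,k\ge2$ and $\zeta>0$. Given a $Qk$-uniform hypergraph, it is NP-hard to distinguish the following cases.*

- *YES: there is a coloring $\chi:V\to\{1,\dots,k\}$ in which every edge has at least $Q-1$ vertices of each color.*
- *NO: every $S\subseteq V$ with $\mu(S)\ge\zeta$ contains an edge.*

We take $Q=k$, so that edges have $N=k^2$ vertices. We delete isolated vertices, which preserves both cases. In the YES case, the number of vertices of an edge that have one of $h$ given colors is at most
$$k^2-(k-h)(k-1)\le(h+1)k. \tag{1}$$
We number the colors by non-increasing measure. Then color $k$ has measure at most $1/k$. Also, the $\mu$-average of a non-decreasing function of the color is at most its uniform average over the $k$ colors.

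**Lemma 1.** *In the YES case, suppose that a processor has one task of length $q$ for each vertex of an edge. Suppose that the tasks of color $c$ are available by time $R_c$, where $R_{c+1}-R_c\ge kq$. If the tasks run as early as possible in order of color, those of color $c$ finish by $R_c+2kq$.*

*Proof.* By (1), they finish by $\max_{h\le c}\{R_h+(c-h+2)kq\}\le R_c+2kq$. ∎

### 2.1 Preassigned unit tasks

Fix $r$. We create a job of weight $\mu(v)$ for each vertex $v$, and a processor $(e,s)$ for each edge $e$ and phase $s\le r$. For each edge $e$ containing $v$, phase $s$ of job $v$ has a unit task preassigned to $(e,s)$.

**Theorem 2.** *Unless P = NP, for no fixed $r\ge1$ does a polynomial-time algorithm have asymptotic ratio below $2r$ for the $r$-phase problem. This holds even for preassigned unit tasks and separate processors for each phase. In particular, no asymptotic ratio below $4$ is possible for Map-Reduce scheduling.*

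*Proof.* In the YES case, run every processor in order of color. Apply Lemma 1 to the phases in turn, starting with $R_c=(c-1)k$. Jobs of color $c$ finish phase $s$ by time $(c-1+2s)k$. The cost is therefore at most $(1/2+2r/k)N$.

In the NO case, consider any schedule with integer start times. The *profile* of a job is the vector $(f_1,\dots,f_r)$ of the completion times of its phases. Put $f_0=0$. There are at most $(rN)^r$ profiles with $f_r<rN$, and each has a phase $s$ with $f_s-f_{s-1}<N$. The jobs sharing such a profile contain no edge $e$, since processor $(e,s)$ would have to execute $N$ unit tasks within $[f_{s-1},f_s]$. Hence their weight is below $\zeta$. For $\zeta=(rN)^{-r}/k$, the cost is at least $(1-1/k)rN$.

Finally, $\sum_jw_j\pi_j^\sigma=1$. In the YES case, an algorithm of asymptotic ratio $\rho<2r$ thus returns cost at most $\rho(1/2+2r/k)N+K$. This is less than $(1-1/k)rN$ for a sufficiently large constant $k$, so the algorithm distinguishes the two cases. ∎

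*Remark.* For preassigned tasks of any size, ratio $4$ follows from the merging rule of [7, 16]. Drop the barrier and apply the $2$-approximation of [14] to all processors together, obtaining completion times $D_j$. On every processor, the jobs with $D_j\le t$ have total load at most $t$. Run the tasks in order of $D_j$, releasing the Reduce tasks of $j$ at time $D_j$. Then job $j$ finishes its Map phase by $D_j$ and completes by $2D_j$. Hence the ordinary threshold for preassigned Map-Reduce scheduling is exactly $4$.

### 2.2 Long tasks on unrelated processors

We now let the job set be $V\times V$, where job $(v,g)$ has weight $\mu(v)\mu(g)$. A *team* is a set $e\times\{g\}$ with $e\in E$ and $g\in V$. A *frame* is a family of teams $e_g\times\{g\}$, one for each vertex $g$ of some edge. There are at most $|E|^{N+1}$ frames. We use rational processing times, which can be scaled to integers.

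Put $d_b=b/(k+b)$ for $0\le b\le k$. For each frame, we build a separate tree of Map processors. Each processor has a *level* in $\{0,\dots,k\}$ and a team from the frame. The root has level $0$ and an arbitrary team. The tree is generated by two rules.

1. A processor of level $b$ has $N$ *resident* Map tasks, one belonging to each job of its team. Each takes time $(1-d_b)/N$ there.
2. For each of these residents $u$, each level $b'>b$ and each team of the frame, the processor has a new child with level $b'$ and that team. Task $u$ is the *visitor* of this child and takes time $d_{b'}$ there.

In addition, each team has one Reduce processor, on which every job of the team has a Reduce task of length $9/(16N)$. All unspecified times are infinite. The size of a tree depends only on $k$, so the instance has polynomial size.

**Lemma 2.** *In the NO case, every schedule has cost at least $(1-3\zeta)\frac{25}{16}$.*

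*Proof.* Let $S$ be the set of jobs whose Map phase ends strictly before time $1$. Suppose that $S$ contains all teams of a frame. Then every processor in the tree of this frame has load below $1$.

We show, by downward induction on the level, that each of these processors runs all its residents and no visitor. The residents of a processor of level $b$ can run elsewhere only as visitors at higher levels, so they all stay. They contribute load $1-d_b$, and the visitor would raise the load to $1$. This completes the induction. But then the root has load $1-d_0=1$, a contradiction.

Let $G$ be the set of $g$ with $\mu(\{v:(v,g)\in S\})\ge\zeta$. For each $g\in G$, the set $S$ contains a team $e_g\times\{g\}$. Hence $G$ contains no edge, so $\mu(G)<\zeta$ and $S$ has weight at most $2\zeta$.

The jobs outside $S$ that complete strictly before $25/16$ contain no team, since the Reduce processor of a team has load $9/16$. Their weight is thus at most $\zeta$. All remaining jobs complete at time $25/16$ or later. ∎

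**Lemma 3.** *In the YES case, there is a schedule of cost at most $\frac58-\ln\frac43+O(1/k)$.*

*Proof.* Call job $(v,g)$ *late* if $\chi(g)=k$. Otherwise call it *regular*, with color $\chi(v)$. Each team is entirely late or entirely regular, and every frame has a late team. The late jobs have weight at most $1/k$.

Consider a resident of a processor of level $b$. If its job is regular with color $c>b$, we move it to a child that has level $c$, has a late team, and has this task as its visitor. There it runs during $[0,d_c]$. All other residents stay.

A processor with a late team runs its visitor, if it receives it, and then its residents. It finishes by time $1$. A processor of level $b$ with a regular team receives no visitor, and runs its remaining residents in order of color. By (1), those of color $c\le b$ finish by
$$(c+1)k\cdot\frac{1-d_b}{N}=\frac{c+1}{k+b}\le d_c+\frac1k .$$

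Define $A(\alpha)=\alpha/(1+\alpha)$ on $[0,1/3]$, and continue it on $[1/3,1]$ by the tangent $\frac14+\frac9{16}(\alpha-\frac13)$. By concavity, $A(c/k)\ge d_c$, and the slope of $A$ is everywhere at least $9/16$. Lemma 1 therefore applies to the Reduce processor of every regular team, with $q=9/(16N)$ and $R_c=A(c/k)+1/k$.

Thus regular jobs of color $c$ complete by $A(c/k)+3/k$, while late jobs complete by time $2$. The cost is at most
$$\frac1k\sum_{c=1}^kA(c/k)+\frac5k=\int_0^1A(\alpha)\,d\alpha+O(1/k).$$
The integral equals $(\frac13-\ln\frac43)+\frac7{24}=\frac58-\ln\frac43$. ∎

Taking $k$ large and $\zeta$ small, we obtain:

**Theorem 3.** *Map-Reduce scheduling on unrelated processors is NP-hard to approximate within any constant below $25/(10-16\ln\frac43)=4.632\ldots$*

## 3 Map-Shuffle-Reduce scheduling problem

The input variant has three stages, and by Theorem 2 three phases force an asymptotic ratio of $6$. However, a Reduce task waits only for its own input. We use this to compute values $D_j$, of total weight about twice the optimum, such that the Map phase of $j$ essentially fits in $[0,D_j]$ and *both* remaining stages fit in $[D_j,2D_j]$.

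Load bounds alone do not suffice for this. Consider one Reduce processor, its input processor, and two jobs made of many tiny identical tasks. Job 1 has $D_1=1$, total transfer time $1$ and negligible Reduce time. Job 2 has $D_2=3/2$, total transfer time $1/2$ and total Reduce time $3/2$. Up to negligible terms, the jobs with $D_j\le t$ have load at most $t$ on both processors. Yet job 1 needs the input processor throughout $[1,2]$, which delays job 2 until $7/2>2D_2$. Our relaxation therefore also records when each task's data is handed over.

### 3.1 Assigning processors and hand-off times

In the shared variant, we first replace $p_{i,v}$ by $a_v+p_{i,v}$ and $a_v$ by $0$, as in [7]. This preserves sizes. A schedule of the new instance yields one of the original instance, in which each Reduce task is immediately preceded by its Shuffle tasks. We still compare our cost with all schedules of the original instance.

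Let $1/\delta$ be a positive integer, $\lambda=1+\delta$ and $\eta\in(0,1]$. Let $t_{\max}$ be the sum, over all tasks, of their largest finite sizes. Put $\tau_0=0$ and $\tau_\ell=\lambda^{\ell-1}$ for $1\le\ell\le L$, where $L$ is the least integer with $\tau_L\ge t_{\max}/\eta$.

For $1\le\ell\le L$, the variable $z_{j,\ell}\ge0$ indicates that job $j$ receives deadline $\tau_\ell$. For a task $u$ of $j$ and $0\le h\le\ell$, the variable $y_{u,i,h,\ell}\ge0$ indicates that, in addition, $u$ runs on processor $i$ with *hand-off time* $\tau_h$. This variable exists only if $a_u+p_{i,u}\le\eta\tau_\ell$. The program $LP(\eta)$ minimizes $\sum_jw_j\sum_\ell\tau_\ell z_{j,\ell}$ subject to

$$\sum_\ell z_{j,\ell}=1\quad\forall j,\qquad\quad \sum_i\sum_{h\le\ell}y_{u,i,h,\ell}=z_{j,\ell}\quad\forall j,\ \ell,\ u\text{ of }j, \tag{2}$$

$$\sum_u\sum_{h'\le h}\sum_\ell a_u\,y_{u,i,h',\ell}\le\lambda\tau_h\qquad\forall i,\ h, \tag{3}$$

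$$\sum_u\ \sum_{h\le h'\le\ell'\le\ell}p_{i,u}\,y_{u,i,h',\ell'}\le\tau_\ell-\tau_h\qquad\forall i,\ h\le\ell. \tag{4}$$

Constraints (3) bound the transfers that end by a given time. Constraints (4) bound the processing that lies between a hand-off time and a deadline. Let $Z$ be the optimal value.

**Lemma 4.** *For every feasible schedule $\sigma$, in either variant, $Z\le\lambda\sum_jw_j\max\{C_j^\sigma,\pi_j^\sigma/\eta\}$.*

*Proof.* We may assume that $\sigma$ has integer start times and, after removing periods in which all processors are idle, ends by $t_{\max}$. Give job $j$ the smallest deadline $\tau_\ell\ge\max\{C_j^\sigma,\pi_j^\sigma/\eta\}$, and assign the tasks as in $\sigma$. This gives the stated bound on the objective.

In the input variant, give a Reduce task $v$ that starts at time $S_v$ the largest hand-off time $\tau_h\le S_v$. Its Shuffle tasks end by $S_v\le\lambda\tau_h$, which gives (3). It runs within $[\tau_h,\tau_\ell]$, which gives (4).

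Map tasks, and all tasks in the shared variant, receive hand-off time $0$. On their processors, (3) is trivial, and (4) holds because all work of a job ends by its deadline. ∎

Fix an optimal solution. For $\alpha\in(0,1]$, let $c_j=c_j(\alpha)$ be the smallest $\tau_\ell$ with $\sum_{\ell'\le\ell}z_{j,\ell'}\ge\alpha$. Then
$$\sum_jw_j\int_0^1c_j(\alpha)\,d\alpha=Z. \tag{5}$$
Put $D_j=c_j/\alpha$, and write $D_u=D_j$ for the tasks $u$ of $j$.

If $\alpha$ is drawn with density $2\alpha$, then $\sum_jw_jD_j$ has expectation $2Z$ by (5). Call the positive partial sums $\sum_{\ell'\le\ell}z_{j,\ell'}$ *breakpoints*. Raising $\alpha$ to the next breakpoint changes no $c_j$. So, by trying all breakpoints, we find an $\alpha$ with
$$\sum_jw_jD_j\le2Z. \tag{6}$$

For any $\alpha$, an *option* of a task $u$ of $j$ is a pair $(i,\theta)$ with $\theta=\tau_h/\alpha$. We give it the value
$$x_{u,i,\theta}=\frac{\sum_{\ell:\tau_\ell\le c_j}y_{u,i,h,\ell}}{\sum_{\ell:\tau_\ell\le c_j}z_{j,\ell}},$$
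and discard options of value zero.

**Properties**

*(i) The values of the options of each task sum to $1$. Every option of a task of $j$ has $\theta\le D_j$ and size at most $\eta c_j\le\eta D_j$.*

*(ii) For every $i$ and $s\ge0$, $\ \sum_u\sum_{\theta\le s}a_u\,x_{u,i,\theta}\le\lambda s$.*

*(iii) For every $i$ and $0\le s\le s'$, $\ \sum_{u:D_u\le s'}\sum_{\theta\ge s}p_{i,u}\,x_{u,i,\theta}\le s'-s$.*

Property (i) follows from (2) and the choice of variables. For the others, note that the denominator of $x_{u,i,\theta}$ is at least $\alpha$. Then (ii) follows from (3) for the largest $\tau_h\le\alpha s$. If the sum in (iii) is nonempty, apply (4) to the smallest $\tau_h\ge\alpha s$ and the largest $\tau_\ell\le\alpha s'$.

We round $x$ using a form of the theorem of Karp et al. [12], whose proof we include.

**Lemma 5.** *Suppose that the options are partitioned into cells, and that the options in cell $\Gamma$ have size at most $\Delta_\Gamma$. In polynomial time, we can select one option per task so that, in each cell $\Gamma$, the total $a$ and the total $p$ of the selected options each exceed their fractional values by at most $\Delta_\Gamma$.*

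*Proof.* Each cell defines two rows, with coefficients $a_u/\Delta_\Gamma$ and $p_{i,u}/\Delta_\Gamma$. The coefficients of any variable sum to at most $1$. Initially all rows are active.

Take a vertex of the polytope in which $x\ge0$, the variables of each task sum to $1$, and the active rows keep their initial values. Fix all integral variables permanently. Suppose that the set $F$ of fractional variables is nonempty and involves $n'$ tasks, and that $m'$ rows are active. Then $2n'\le|F|\le n'+m'$. Hence $m'\ge1$ and
$$\sum_{o\in F}(1-x_o)=|F|-n'\le m'.$$
By averaging, some active row would grow by at most $1$ even if all variables in $F$ were raised to $1$. Deactivate this row and repeat. ∎

### 3.2 Pipelining Shuffle tasks and Reduce tasks

By *EDD* we mean the following non-preemptive rule: whenever the processor is free, it starts a released item of earliest due date, if there is one.

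**Lemma 6.** *Suppose that each item on a processor has release time at most its due date, and length at most $\eta$ times its release time. Suppose also that, for all $0\le t\le t'$, the items released at or after $t$ and due by $t'$ have total length at most $t'-t+\gamma t'$. Then EDD completes each item by $1+\gamma+\eta$ times its due date.*

*Proof.* Fix an item $v$ with due date $t'$. Consider the maximal run of items due by $t'$ that are executed consecutively, without idle time, ending with $v$.

Suppose first that the run starts at time $t$ and is not immediately preceded by another item. Then none of its items was released before $t$. So $t\le t'$, and the run ends by $t'+\gamma t'$.

Otherwise, the run is immediately preceded by an item due after $t'$. Let $t$ be the start time of that item, whose length is thus at most $\eta t$. All items of the run were released after $t$. So $t\le t'$, and the run ends by $t+\eta t+(t'-t+\gamma t')\le(1+\gamma+\eta)t'$. ∎

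We execute the Shuffle tasks of a Reduce task $v$ consecutively, as one *block* of length $a_v$.

> **Algorithm PIPELINE($\delta$)**
>
> 1. Solve $LP(\eta)$ for $\eta=\delta^3/5$, and choose $\alpha$ satisfying (6).
> 2. Group the options into cells by the triple $(i,\,D_u,\,\lfloor\theta/(\delta D_u)\rfloor)$. Apply Lemma 5 with $\Delta_\Gamma=\eta D_u$.
> 3. Assign each task $u$ to its selected processor. Let $\theta_u$ be its selected $\theta$, rounded down to a multiple of $\delta D_u$.
> 4. On each Map processor, run the tasks in order of $D_u$.
> 5. On each input processor, run EDD. The block of $v$ has release time $\lambda D_v$ and due date $\lambda(\lambda D_v+\theta_v)$.
> 6. On each Reduce processor, run EDD. Task $v$ has release time $\lambda^2(\lambda D_v+\theta_v)$ and due date $\lambda^2(\lambda+1)D_v$.

Up to powers of $\lambda$, the data of $v$ is transferred during $[D_v,D_v+\theta_v]$ and processed during $[D_v+\theta_v,2D_v]$.

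**Theorem 4.** *For every fixed $\epsilon\in(0,1]$ and both variants of Map-Shuffle-Reduce scheduling, Algorithm PIPELINE with $\delta=\Theta(\epsilon)$ computes in polynomial time a schedule of cost at most*
$$(4+\epsilon)\sum_jw_jC_j^\sigma+O(\epsilon^{-3})\sum_jw_j\pi_j^\sigma$$
*for every feasible schedule $\sigma$.*

*Proof.* We first bound the rounding errors. For each processor and value of $D$, there are at most $1/\delta+1=\lambda/\delta$ cells. The values of $D$ belong to a geometric sequence of ratio $\lambda$, so the distinct values not exceeding $t'$ sum to at most $\lambda t'/\delta$. The errors in the cells of one processor with $D\le t'$ therefore sum to at most $\gamma t'$, where $\gamma=\eta\lambda^2/\delta^2$. Note that $\gamma+\eta\le\delta$.

Properties (ii) and (iii) now give, for the tasks assigned to any processor $i$,
$$\sum_{u:\ \theta_u+\delta D_u\le s,\ D_u\le t'}a_u\ \le\ \lambda s+\gamma t'\qquad(s,t'\ge0), \tag{7}$$
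$$\sum_{u:\ \theta_u\ge s,\ D_u\le s'}p_{i,u}\ \le\ s'-s+\gamma s'\qquad(s\le s',\ s'\ge0). \tag{8}$$
Indeed, each sum ranges over the selected options in a union of cells. All options in these cells have $\theta\le s$ in (7), and $\theta\ge s$ in (8). The case $s<0$ of (8) follows from the case $s=0$.

*Map tasks.* By (8) with $s=0$, the Map phase of $j$ ends by $(1+\gamma)D_j\le\lambda D_j$. So it is complete when the blocks of $j$ are released.

*Shuffle tasks.* Suppose that the block of $v$ is released at or after $t$ and is due by $t'$. Then $D_v\le t'$. Its due date exceeds its release time by $\lambda(\theta_v+\delta D_v)$, so $\theta_v+\delta D_v\le(t'-t)/\lambda$. By (7), such blocks have total length at most $t'-t+\gamma t'$. Since $a_v\le\eta D_v$, Lemma 6 applies. The block of $v$ thus ends by $\lambda^2(\lambda D_v+\theta_v)$, which is the release time of $v$. Hence the schedule is feasible.

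*Reduce tasks.* Suppose that $v$ is released at or after $t$ and is due by $t'$. Put
$$s'=\frac{t'}{\lambda^2(\lambda+1)},\qquad s=\frac t{\lambda^2}-\lambda s'.$$
The due date gives $D_v\le s'$. The release time then gives $\theta_v\ge t/\lambda^2-\lambda D_v\ge s$. Since $s'-s=(t'-t)/\lambda^2$, inequality (8) bounds the total length of such tasks by $t'-t+\gamma t'$. The other conditions of Lemma 6 follow from Property (i). Therefore
$$C_j\le\lambda^3(\lambda+1)D_j\le2\lambda^4D_j .$$

By (6) and Lemma 4, the cost is at most $4\lambda^5\sum_jw_j\max\{C_j^\sigma,\,5\pi_j^\sigma/\delta^3\}$, and the theorem follows. ∎

Together with Theorem 2, this gives:

**Corollary 1.** *Unless P = NP, the asymptotic threshold is exactly $4$ for Map-Reduce scheduling and for both variants of Map-Shuffle-Reduce scheduling.*

*Remark.* The algorithm starts the shuffle of a job only after its entire Map phase, although $\sigma$ may overlap the two. Thus, unless P = NP, starting transfers earlier cannot improve the asymptotic threshold.

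### 3.3 Tasks of arbitrary size

To avoid the additive term, we use $LP(1)$ with $\delta=1/1000$, and coarser cells. Fix $\alpha\in(0,1]$ and $\xi\in[0,1)$. The *class* $b_j$ of job $j$, and of its tasks, is the smallest number $2^{m+\xi}\ge c_j(\alpha)$ with $m\in\mathbb Z$. We apply Lemma 5 with one cell for each processor and class $b$, and with $\Delta_\Gamma=b$.

Put $F(b)=\lambda b/\alpha$. Options of class at most $b$ have $\theta\le D_u\le b/\alpha$. By Properties (ii) and (iii), for any set $B$ of classes not exceeding $b$, the total $a$ and the total $p$ of these classes on a processor are each at most
$$F(b)+\sum_{b'\in B}b'\ \le\ F(b)+2b. \tag{9}$$

Each Map processor runs its tasks in order of class, so class $b$ finishes by $F(b)+2b$. We release the blocks of class $b$ at that time. Each Reduce processor $i$ and its input processor use one common order, by increasing class. Within a class, the tasks with $a_u\le p_{i,u}$ come first, as in Johnson's rule [11]. Subject to this order and the precedence constraints, everything starts as early as possible.

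**Lemma 7.** *Every job $j$ completes by $\lambda(2/\alpha+7/2)\,b_j$.*

*Proof.* Let $v$ be a Reduce task of class $b$ on processor $i$, and let $\preceq$ denote the common order. Tracing back from $v$, we find tasks $u_1\preceq u_2\preceq v$, of classes $b_1\le b_2\le b$, such that $v$ completes at time
$$F(b_1)+2b_1+\sum_{u_1\preceq u\preceq u_2}a_u+\sum_{u_2\preceq u\preceq v}p_{i,u}.$$

If $b_2<b$, then $b_1,b_2\le b/2$. By (9), this time is at most
$$\big(F(b_1)+2b_1\big)+\big(F(b_2)+2b_2-b_1\big)+\big(F(b)+2b-b_2\big)\le2F(b)+3b .$$

Now let $b_2=b$. The release time and the blocks of classes below $b$ together contribute at most $F(b)+2b$. This is immediate if $b_1=b$, and otherwise each of the two contributes at most $F(b/2)+b$.

It remains to bound the terms of class $b$. If $a_{u_2}\le p_{i,u_2}$, then all earlier tasks of the class have $a_u\le p_{i,u}$. So these terms sum to at most $a_{u_2}$ plus the total $p$ of the class. Otherwise, all later tasks of the class have $p_{i,u}<a_u$, and the terms sum to at most $p_{i,u_2}$ plus the total $a$ of the class. Since $\min\{a_{u_2},p_{i,u_2}\}\le b/2$, both bounds are at most $F(b)+3b/2$. Thus $v$ completes by $2F(b)+7b/2$. ∎

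**Theorem 5.** *Both variants of Map-Shuffle-Reduce scheduling have a deterministic polynomial-time $12$-approximation.*

*Proof.* Draw $\xi$ uniformly, so that $b_j$ has expectation $c_j(\alpha)/\ln2$ for each $\alpha$. Independently, draw $\alpha$ with density $1/\big(I\cdot(2/\alpha+7/2)\big)$, where
$$I=\int_0^1\frac{d\alpha}{2/\alpha+7/2}=\frac27-\frac8{49}\ln\frac{11}4>0.12055 .$$
By (5) and Lemma 4, the weighted sum of the bounds in Lemma 7 has expectation
$$\frac{\lambda Z}{I\ln2}\le\frac{\lambda^2}{I\ln2}\,\mathrm{OPT}<12\,\mathrm{OPT}.$$
To derandomize, raise $\alpha$ to the next breakpoint, and scale the grid of classes down until it contains some $c_j$. Neither step increases these bounds, so polynomially many choices suffice. ∎

## 4 Multi-phase scheduling problem

For $r$ phases, we use the same LP with all hand-off times equal to zero. Lemma 4, inequality (6) and the Properties remain valid. We first match Theorem 2 for every fixed $r$.

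**Theorem 6.** *For all fixed $r\ge1$ and $\epsilon>0$, the $r$-phase problem has a polynomial-time algorithm of asymptotic ratio $2r+\epsilon$.*

*Proof.* Assign the tasks by Steps 1–3 of PIPELINE. By (8), the tasks with $D_u\le t$ have load at most $\lambda t$ on each processor. Admit job $j$ at time $\delta D_j$. Whenever a processor is free, it starts an available task of smallest $D_u$.

A task started at time $t$ has length at most $\eta t/\delta\le\delta t$. Suppose that a phase of $j$ becomes available at time $f$. Each processor finishes its current task by $\lambda f$. It then runs only tasks with $D_u\le D_j$ until its share of the phase is done. The phase thus ends by $\lambda(f+D_j)$.

By induction, $C_j\le\lambda^r(r+\delta)D_j$. For small $\delta$, the theorem follows from (6) and Lemma 4. ∎

When $r$ is large, the additive term can be removed, because only a few phases of a job can contain long tasks. Let $\delta\le1/10$. We add to $LP(1)$ variables $q_{j,s,\ell}$ and the constraints
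$$q_{j,s,\ell}\ge\sum_ip_{i,u}\,y_{u,i,0,\ell}\quad\text{for each }u\text{ in phase }s\text{ of }j,\qquad\quad\sum_sq_{j,s,\ell}\le\tau_\ell z_{j,\ell}.$$
Lemma 4 still holds, since the longest tasks of the phases of a job run one after another. Choose $\alpha$ satisfying (6), and let $\bar p_u=\sum_ip_{i,u}x_{u,i,0}$. The new constraints give
$$\sum_s\ \max_{u\text{ in phase }s\text{ of }j}\bar p_u\ \le\ D_j .$$

Put $\eta'=\delta^3/5$ and $H=\lambda/(\delta\eta')$. Call a phase of $j$, and its tasks, *heavy* if one of these tasks has $\bar p_u>D_j/H$. Otherwise call them *light*. Each job has at most $H$ heavy phases.

By Markov's inequality, the options of a light task that are longer than $\eta'D_j$ have total value at most $\delta/\lambda$. We discard them and renormalize, which multiplies the other values by at most $\lambda$. We then apply Lemma 5, with one light and one heavy cell for each processor and value of $D$. On each processor, the tasks with $D_u\le t$ have
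$$\text{light load}\le\lambda t+\frac{\eta'\lambda t}\delta\le\lambda^2t,\qquad\text{heavy load}\le t+\frac{\lambda t}\delta\le\frac{3t}\delta. \tag{10}$$

Admit job $j$ at time $\delta rD_j$. Call the times $\delta(1+\delta/H)^m$, for $m=0,1,\dots$, *checkpoints*. A light phase is released as soon as its job is admitted and all earlier phases are complete. A heavy phase is released at the first checkpoint from that moment on. A free processor starts a released heavy task if it has one, and otherwise a released light task of smallest $D_u$.

**Theorem 7.** *For every fixed $\epsilon>0$ there is an $r_0$ such that, for all $r\ge r_0$, the $r$-phase problem has a polynomial-time $(2+\epsilon)r$-approximation, with no restriction on task sizes.*

*Proof.* Fix $j$, and put $D=D_j$ and $T=\min\{C_j,2rD\}$. Every job $j'$ admitted by time $2rD$ has $D_{j'}\le2D/\delta$. The light tasks of these jobs have length at most $2\eta'D/\delta\le\delta D$. By (10), their heavy load on each processor is at most $6D/\delta^2$.

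While a heavy task is released and unfinished, its processor completes at most one light task and otherwise runs heavy tasks. Hence, up to time $2rD$, released and unfinished heavy tasks exist only during the *windows* $[t,\,t+7D/\delta^2]$ that start at checkpoints $t$. These windows cover at most $K_\delta D$ of the interval $[\delta rD,2rD]$, where
$$K_\delta=\frac7{\delta^2}\Big(2+\log_{1+\delta/H}\frac2\delta\Big).$$

At every other time in $[\delta rD,T]$, job $j$ is waiting for a checkpoint or is in a light phase. Each wait lasts at most $(\delta/H)\cdot2rD$, for a total of at most $2\delta rD$.

For a light phase, consider the processor that finishes it last. This processor is busy throughout the phase. Outside the windows it runs light tasks, and all of them have $D_u\le D$, except possibly one that was already in progress. By (10), the phase takes at most $(\lambda^2+\delta)D$ outside the windows. Therefore
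$$T\le\delta rD+2\delta rD+r(\lambda^2+\delta)D+K_\delta D .$$

For $r\ge K_\delta/\delta$, this is at most $(1+8\delta)rD<2rD$. So $C_j=T\le(1+8\delta)rD_j$. By (6) and Lemma 4, the ratio is at most $2\lambda(1+8\delta)r$, which is at most $(2+\epsilon)r$ for small $\delta$. ∎

## 5 Conclusions

We determined the asymptotic approximability of MapReduce scheduling on unrelated processors, assuming P ≠ NP. Each barrier adds exactly $2$ to the threshold, while the data shuffle between the Map and Reduce phases adds nothing. For tasks of arbitrary size, we showed that the linear dependence on the number of rounds in [6] is necessary, and we found its optimal leading constant.

For one round with arbitrary task sizes, the threshold lies between $4.63$ and $12$, and we do not know whether the shuffle changes it. Also, the model of [7] limits only the receiving side of each transfer. It would be interesting to know whether the asymptotic threshold remains $4$ when each Map processor can send only one message at a time.
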